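# On the Local Acceleration of a Nonmonotone Hybrid Proximal Gradient Method for Nonsmooth and Nonconvex Minimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The hybrid proximal gradient method of Wang and Liu discards its momentum whenever a nonmonotone test on the function value fails. It converges linearly under the Kurdyka-Łojasiewicz exponent $1/2$, but the known factors are no better than the factor $1-1/\kappa$ of the plain proximal gradient method, where $\kappa$ is the local condition number. We prove a faster rate at a nondegenerate minimizer where the small eigenvalues of the linearization are simple. We assume that the inertial parameters tend to one, that the margin of the test is at most a fixed multiple of the local curvature, and that the averaging weight is zero or exceeds an explicit threshold. The error is then $O(e^{-\rho k})$, with $\rho$ of order
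$$\max\{\kappa^{-2/3}/\log^2\kappa,\ \ \kappa^{-1/2}/(N\log\kappa)\},$$
where $N$ is the dimension of the active manifold. The method does not use $\kappa$. For averaging weight zero, we show that the dimension-free exponent $2/3$ is sharp, already on quadratics.

**Keywords** accelerated proximal gradient method · adaptive restart · linear convergence

**Mathematics Subject Classification** 65K10 · 90C26 · 90C25

## 1 Introduction

The proximal gradient (PG) method is the basic tool for the problem
$$\text{(P)}\qquad \min_{x\in\mathbb R^n}F(x)=f(x)+g(x),$$
where $\nabla f$ is $L$-Lipschitz, $g$ is proper and lower semicontinuous, and $F$ is bounded below. For convex problems, the inertial step of FISTA [4] improves its complexity. For nonconvex problems the inertial step is usually safeguarded. Li and Lin [8] did this with the averaged reference value of Zhang and Hager [16].

Wang and Liu [15] simplified this scheme to a method called Hybrid_PG. Under the Kurdyka-Łojasiewicz (KŁ) property with exponent $1/2$, their Theorems 4.3(1) and 4.4(1) give linear convergence of the values and the iterates. Qian, Tao, Pan and Qi [12] later proved convergence for all KŁ functions, with rates for every exponent, in a framework that contains Hybrid_PG. Kanzow and Lehmann [7] treat a related method without a global Lipschitz constant.

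The bounds of [12, 15] hold for all inertial parameters, including zero. They therefore cannot improve on the local factor $1-1/\kappa$ of PG. Unsafeguarded FISTA does not improve on it either [9]. Yet Hybrid_PG is much faster than FISTA in the experiments of [15].

Hybrid_PG is a relative of the function-value restart of O'Donoghue and Candès [11], except that it resets only the velocity and not the inertial parameter. They argued heuristically, on quadratics, that such restarts recover the factor $1-\Omega(\kappa^{-1/2})$. Undamped momentum with restarts appears in [10, 13]. Linear convergence is proved for several related rules [2, 13, 14], and gradient restart may never occur [3]. Schemes designed to estimate the growth constant reach the order $\kappa^{-1/2}$ on convex problems [1, 6]. For a restart triggered only by the function-value test, we know of no proof of an order better than $1/\kappa$ in general dimension.

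**Our contributions** We improve the linear rate in [15, Theorems 4.3(1), 4.4(1)] for the unchanged method with constant stepsize.

- Under Assumption 3.1, the order $1/\kappa$ is replaced by $\kappa^{-2/3}$ in every dimension and by $\kappa^{-1/2}$ in fixed dimension, up to logarithms (Theorem 3.1). Neither $f$ nor $g$ has to be convex.
- For averaging weight zero, the dimension-free exponent $2/3$ cannot be improved (Theorem 4.1). Thus the heuristic order $\kappa^{-1/2}$ fails for this method in high dimension, even asymptotically.

The results are asymptotic, and they need more regularity than [15]. They do not cover averaging weights in $(0,1/3]$, and they do not change the sublinear rates of [15].

The linearization along an active manifold follows [9], and the splitting into oscillating modes follows [11]. Rescaling at record times is a standard compactness device. Lemma 3.5 rests on the classical principle that a signal without low frequencies must change sign [5].

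Section 2 recalls the method and linearizes it. Section 3 proves the rate, and Section 4 proves the lower bound. Two routine proofs are given in the appendices.

## 2 Preliminaries

Fix $\lambda\in(0,1/L)$ and write $T(y)=\operatorname{prox}_{\lambda g}(y-\lambda\nabla f(y))$. The following is Algorithm 2 of [15], except that we also allow $\alpha_k=1$.

**Algorithm 1** (Hybrid_PG)

*Step 0.* Take $x_0=x_{-1}\in\operatorname{dom}g$, $\delta>0$, $\eta\in[0,1)$ and $\{\alpha_k\}\subset[0,1]$. Set $c_0=F(x_0)$ and $q_0=1$.

*Step k.* Compute $y_k=x_{k-1}+\alpha_{k-1}(x_{k-1}-x_{k-2})$ and $z_k\in T(y_k)$. If
$$F(z_k)\le c_{k-1}-\delta\|z_k-x_{k-1}\|^2,\tag{1}$$
set $x_k=z_k$ (an *accepted step*). Otherwise take $x_k\in T(x_{k-1})$ (a *restart*). Then set
$$q_k=1+\eta q_{k-1},\qquad c_k=\frac{\eta q_{k-1}c_{k-1}+F(x_k)}{q_k}.$$

**Lemma 2.1** ([15, Lemma 4.2]) *We have $F(x_k)\le c_k$ for all $k$.*

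Unrolling the recursion gives $c_k=q_k^{-1}\sum_{j=0}^k\eta^jF(x_{k-j})$, and $q_k\to1/(1-\eta)$. If $F$ is a coercive KŁ function, then $\{x_k\}$ converges by [12, Theorem 3.3].

**Definition 2.1** A point $x^*$ is *nondegenerate* if it lies on a $C^2$ submanifold $\mathcal M$ of dimension $N\ge1$ such that:

1. $T(y)\subset\mathcal M$ for $y$ near $x^*$, and $\sup_{z\in T(y)}\|z-x^*\|\to0$ as $y\to x^*$;
2. $f$ and $g|_{\mathcal M}$ are $C^2$ near $x^*$;
3. $H:=\nabla^2(F\circ\chi)(0)$ is positive definite. Here $\chi$ is a local parametrization of $\mathcal M$ with $\chi(0)=x^*$, and $E=D\chi(0)$ has orthonormal columns.

For $g=0$ this describes a minimizer with positive definite Hessian. For the $\ell_0$, $\ell_{1/2}$ and SCAD penalties and $f\in C^2$, take $\mathcal M$ to be the coordinate subspace of the support. Conditions 1 and 2 then hold at a nonzero fixed point of $T$, provided no coordinate of $x^*-\lambda\nabla f(x^*)$ is a break point of the scalar proximal map.

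Put
$$P=\lambda^{-1}I-E^{\top}\nabla^2f(x^*)E\succ0,\qquad A=(P+H)^{-1}H .$$
The eigenvalues $a_1\le\dots\le a_N$ of $A$ lie in $(0,1)$. Let $\mu$ be the smallest eigenvalue of $H$, and define the *local condition number* $\kappa=1/a_1$. Always $\kappa\le1+2/(\lambda\mu)$, and $\kappa=1/(\lambda\mu)$ if $g=0$.

**Lemma 2.2** *Let $x^*$ be nondegenerate, and let $y=x^*+Eu+o(s)$ with $u=O(s)$ as $s\to0$. Then every point of $T(y)$ equals $\chi(\xi)$ with $\xi=(I-A)u+o(s)$. Moreover,*
$$F(\chi(\xi))-F(x^*)=\tfrac12\langle H\xi,\xi\rangle+o(\|\xi\|^2).$$

The proof is in Appendix A. We write $\xi^i$ for the coordinates of $\xi$ in an eigenbasis of $A$ that is orthonormal for $P+H$. Then
$$|\xi|_H^2:=\langle H\xi,\xi\rangle=\sum_ia_i(\xi^i)^2.$$

Write $a_i=\sin^2\varphi_i$ with $\varphi_i\in(0,\pi/2)$, and put $\zeta_i=\cos\varphi_i\,e^{\mathrm i\varphi_i}$. Note that $|1-\zeta_i|=\sin\varphi_i$. For a sequence $\{\xi_k\}$ define
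$$v_k=\xi_k-\xi_{k-1},\qquad Z_k^i=\xi_k^i-\mathrm i\cot\varphi_i\,v_k^i,\qquad G_k=\sum_ia_i^2|Z_k^i|^2 .$$
A direct computation gives
$$\begin{aligned}\xi_k=(I-A)(2\xi_{k-1}-\xi_{k-2})&\ \Longrightarrow\ Z_k^i=\zeta_iZ_{k-1}^i,\\ \xi_k=(I-A)\xi_{k-1}&\ \Longrightarrow\ Z_k^i=\zeta_i\operatorname{Re}Z_{k-1}^i.\end{aligned}\tag{2}$$

## 3 The local convergence rate of Hybrid_PG

Put $\ell=\log(e\kappa)$ and
$$\rho=\gamma\max\Big\{\frac{1}{\kappa^{2/3}\ell^2},\ \frac1{\kappa^{1/2}N\ell}\Big\}.\tag{3}$$
The constant $\gamma\in(0,1)$ depends only on $\eta$ and on the number $b$ below. It is chosen last, and in particular satisfies $\eta e^{2\gamma}\le(1+\eta)/2$.

**Assumption 3.1**

1. The iterates converge to a nondegenerate point $x^*$, and $\alpha_k\to1$.
2. There is $b>0$ with $2\delta\le b\mu$, and either $\eta=0$ or $\eta(1+\eta)>(1+b)(1-\eta)^2$.
3. Every eigenvalue of $A$ in $(0,2\rho]$ is simple.

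**Remark.** The FISTA parameters satisfy $\alpha_k\to1$. For the values $\eta=0.8$ and $\delta=10^{-6}$ used in [15], item 2 holds with $b=34$ whenever $\mu\ge10^{-7}$. Item 3 serves only to exclude circular motion in a multiple eigenspace, along which the test might never fail.

Let $D(v)=2\delta\|v\|^2$, so that $0\le D(v)\le b|v|_H^2$. For a sequence $\{\xi_k\}_{k\le0}$ put
$$V_k=|\xi_k|_H^2,\qquad \bar V_k=(1-\eta)\sum_{j\ge0}\eta^jV_{k-j},\qquad \tilde\xi_k=(I-A)(2\xi_{k-1}-\xi_{k-2}),$$
$$S_k=\bar V_{k-1}-|\tilde\xi_k|_H^2-D(\tilde\xi_k-\xi_{k-1}).$$
Thus $S_k$ is the slack in the linearized test (1).

**Lemma 3.1** *Suppose that Assumption 3.1 holds and that $\|x_k-x^*\|$ is not $O(e^{-\rho k})$. Then there is a sequence $\{\xi_k\}_{k\le0}$ with*
$$G_0=1,\qquad G_k\le e^{2\rho|k|},\qquad V_k\le\bar V_k,$$
*in which each step $k\le0$ is labelled in one of two ways:*

- *accepted: $S_k\ge0$ and $\xi_k=\tilde\xi_k$;*
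- *restart: $S_k\le0$ and $\xi_k=(I-A)\xi_{k-1}$.*

The proof is in Appendix B. Lemmas 3.2–3.5 concern such a sequence, and together they show that it cannot exist. In them, $C$ and all implied constants depend only on $\eta$ and $b$. By (2), $G_k$ is nonincreasing, so $G_k\ge1$ for all $k\le 0$.

**Lemma 3.2** *Only coordinates with $a_i\le2\rho$ can be nonzero. If $\gamma$ is small enough, there are infinitely many restarts.*

*Proof* By (2), $|Z_k^i|\le\cos^j\varphi_i\,|Z_{k-j}^i|$ for every $j\ge0$. The right side tends to zero if $\cos\varphi_i<e^{-\rho}$. So a nonzero coordinate has $\cos^2\varphi_i\ge e^{-2\rho}$, and hence $a_i\le2\rho$.

From now on we discard the coordinates with $\cos\varphi_i<e^{-\rho}$. Let $\Phi$ be the largest remaining angle. Then
$$\kappa^{-1/2}\le\varphi_i\le\Phi\le3\sqrt\rho\le3\kappa^{-1/4},\qquad \kappa\ge\frac1{4\gamma^2},\tag{4}$$
where the last bound follows from $1/\kappa\le2\rho\le2\gamma\kappa^{-1/2}$. By decreasing $\gamma$, we may therefore take $\kappa$ as large as we wish.

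For $|z|>\eta$ we have
$$(1-\eta)\sum_{j\ge0}\eta^jz^{k-1-j}-z^k=K(z)z^k,\qquad K(z):=\frac{1-z}{z-\eta}.\tag{5}$$
Moreover,
$$K(\zeta_i^2)=-\frac{2\mathrm i\varphi_i}{1-\eta}\,(1+O(\varphi_i)),\qquad K(|\zeta_i|^2)=O(\varphi_i^2).\tag{6}$$

Suppose that all sufficiently negative steps are accepted. For those steps $Z_k^i=Z^i\zeta_i^k$, and the constants $Z^i$ are not all zero. By (5),
$$0\le S_k\le\bar V_{k-1}-V_k=\frac12\sum_ia_i|\zeta_i|^{2k}\Big[K(|\zeta_i|^2)|Z^i|^2+\operatorname{Re}\big(K(\zeta_i^2)(Z^i)^2e^{2\mathrm ik\varphi_i}\big)\Big].$$
Take the largest $a_i$ with $Z^i\ne0$. It is simple, so its term has the dominant prefactor as $k\to-\infty$. For infinitely many $k$, the argument of the complex number in its bracket is within $\varphi_i$ of $\pi$. By (6), the bracket is then at most $-\varphi_i|Z^i|^2$. This is a contradiction. ∎

Call $\tau$ a *base time* if step $\tau+1$ is a restart. For a base time put
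$$w_i=a_i(\xi_\tau^i)^2,\qquad \Gamma_\tau=\sum_ia_iw_i .$$
By (2), $1\le\Gamma_\tau\le G_\tau$.

Two consecutive base times $\tau$ and $\tau+m$ delimit an *epoch* of length $m$. Let $p_k^i=\operatorname{Re}\zeta_i^k=\cos^k\varphi_i\cos k\varphi_i$. Then
$$\xi_{\tau+k}^i=p_k^i\xi_\tau^i\quad(0\le k\le m),\qquad \tilde\xi_{\tau+k}^i=p_k^i\xi_\tau^i\quad(2\le k\le m+1).$$
Also $S_{\tau+k}\ge0$ for $2\le k\le m$, and $S_{\tau+m+1}\le0$.

**Lemma 3.3** *If $\gamma$ is small enough, every epoch has $m+1>1/\Phi$, and every base time has $\bar V_\tau\le CV_\tau$.*

*Proof* Let $2\le k\le m+1$. Since $\bar V_{\tau+k-1}\ge V_{\tau+k-1}$,
$$S_{\tau+k}\ge\sum_iw_i(p_{k-1}^i-p_k^i)\big[p_{k-1}^i+p_k^i-b(p_{k-1}^i-p_k^i)\big].$$
If $k\Phi\le1$, then $p_k^i\ge1/3$ and $0<p_{k-1}^i-p_k^i\le\Phi$, so $S_{\tau+k}>0$. This proves the first claim.

The second claim is trivial for $\eta=0$. Otherwise
$$(1-\eta)\sum_{j\ge1}j^2\eta^j=\frac{\eta(1+\eta)}{(1-\eta)^2}>1+b.$$
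Fix $J$ with $\beta^2:=(1-\eta)\sum_{j=1}^Jj^2\eta^j>1+b$. The epoch ending at $\tau$ exists by Lemma 3.2, and its length is at least $J$ by the first claim. Since $\zeta_i^{-1}=1-\mathrm i\tan\varphi_i$, for $j\le J$ we get
$$\xi_{\tau-j}^i=\operatorname{Re}(Z_\tau^i\zeta_i^{-j})=(1+O(\Phi^2))\,\xi_\tau^i-(j+O(\Phi^2))\,v_\tau^i .$$
Minkowski's inequality yields
$$\bar V_\tau^{1/2}\ge(\beta-C\Phi^2)|v_\tau|_H-2|\xi_\tau|_H.$$
On the other hand, $S_{\tau+1}\le0$ yields
$$\bar V_\tau^{1/2}\le\sqrt{1+b}\,\big(|v_\tau|_H+|\xi_\tau|_H\big).$$
As $\beta>\sqrt{1+b}$, these give $|v_\tau|_H\le C|\xi_\tau|_H$. The second inequality then gives the claim. ∎

We now expand the slack within an epoch. Write $\Gamma=\Gamma_\tau$. Apply (5) to the two-sided sequence
$$\sum_iw_i(p_k^i)^2=\frac12\sum_iw_i\big(|\zeta_i|^{2k}+\operatorname{Re}\zeta_i^{2k}\big),\qquad k\in\mathbb Z,$$
which agrees with $V_{\tau+k}$ for $0\le k\le m$. For $2\le k\le m+1$ this gives
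$$S_{\tau+k}=Q_k+R_k-D(u_k)+\eta^{k-1}\Theta,\tag{7}$$
where
$$Q_k=\frac12\sum_iw_i\operatorname{Re}\big(K(\zeta_i^2)\zeta_i^{2k}\big),\qquad R_k=\frac12\sum_iw_iK(|\zeta_i|^2)|\zeta_i|^{2k},\qquad u_k^i=(p_k^i-p_{k-1}^i)\xi_\tau^i .$$
Here $\Theta$ is $\bar V_\tau$ minus the corresponding average of the two-sided sequence at $k=0$.

By Lemma 3.3, $|\Theta|\le C\sum_iw_i\le C\kappa\Gamma$. Hence there is an integer $t_0$ with $2\le t_0\le C\ell$ such that
$$\eta^{k-1}|\Theta|\le\kappa^{-1/2}\Gamma\le\Phi\Gamma\qquad(k\ge t_0).\tag{8}$$
By (4) and Lemma 3.3, $m\ge t_0$.

Since $|1-\zeta_i|^2=a_i$, we have $|u_k|_H^2\le\Gamma$ and $|u_{k+1}-u_k|_H^2\le\Phi^2\Gamma$. Together with (6), this gives
$$|R_k|+D(u_k)\le C\Gamma,\qquad |R_{k+1}-R_k|+|D(u_{k+1})-D(u_k)|\le C\Phi\Gamma.\tag{9}$$

The quantity $\Gamma_\tau$ is a squared gradient norm of the quadratic model. The next lemma shows that every epoch reduces it by a fixed factor, however short the epoch is compared with $\sqrt\kappa$.

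**Lemma 3.4** *If $\gamma$ is small enough, every epoch satisfies $\Gamma_{\tau+m}\le\frac23\Gamma_\tau$.*

*Proof* The slack changes sign at the end of the epoch, so $S_{\tau+m+1}-S_{\tau+m}\le0$. By (6),
$$K(\zeta_i^2)(\zeta_i^2-1)=\frac{4a_i}{1-\eta}(1+O(\Phi)).$$
Hence (7)–(9) give
$$0\ge\frac2{1-\eta}\sum_ia_iw_i\operatorname{Re}\zeta_i^{2m}-C\Phi\Gamma .$$
Therefore
$$\Gamma_{\tau+m}=\frac12\sum_ia_iw_i\big(|\zeta_i|^{2m}+\operatorname{Re}\zeta_i^{2m}\big)\le\Big(\frac12+C\Phi\Big)\Gamma\le\frac23\Gamma.\qquad∎$$

**Lemma 3.5** *If $\gamma$ is small enough, every epoch satisfies $\rho m\le1/10$.*

*Proof* By (6)–(9),
$$Q_k\ge-C\Gamma\quad(t_0\le k\le m),\qquad |Q_k|\le C\sqrt\kappa\,\Gamma\quad(k\ge0).\tag{10}$$
We test these inequalities against nonnegative weights.

**Case 1.** The first term attains the maximum in (3). Then
$$\Phi^3\le\frac{27\gamma^{3/2}}{\kappa\ell^3}.\tag{11}$$
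Put $\varepsilon=1/\ell$, $\sigma=C_1\ell\sqrt\kappa$ and $r=1-1/\sigma$, where $C_1$ is a large constant. Define $\psi_j>0$ by
$$\sum_{j\ge0}\psi_jz^j=(1-rz)^{-2-\varepsilon}.$$
Then
$$X:=\sum_{j\ge0}\psi_jQ_{t_0+j}=\frac12\sum_iw_i\operatorname{Re}Y_i,\qquad Y_i=K(\zeta_i^2)\,\zeta_i^{2t_0}\,(1-r\zeta_i^2)^{-2-\varepsilon}.$$
We have
$$1-r\zeta_i^2=-2\mathrm i\varphi_i\Big(1+O\Big(\varphi_i+\frac1{\sigma\varphi_i}\Big)\Big).$$
With (4) and (6), this gives $|Y_i|\ge1/(C\varphi_i)$ and
$$\arg Y_i=\frac\pi2+\frac{\pi\varepsilon}2+O\Big(\ell\Phi+\frac{\varepsilon}{C_1}\Big).$$
Fix $C_1$ large and then take $\gamma$ small. The argument then lies in $[\pi/2+\varepsilon,\ \pi/2+2\varepsilon]$, so
$$X\le-\frac{\varepsilon}C\sum_i\frac{w_i}{\varphi_i}\le-\frac{\varepsilon\,\Gamma}{C\Phi^3}.\tag{12}$$

For large $\kappa$ we have $\sigma^\varepsilon\le e$, so $\sum_j\psi_j\le e\sigma^2$. Evaluating the generating function at $z=r^{-1/2}$ gives
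$$\sum_{j>\sigma\ell}\psi_j\le r^{\sigma\ell/2}(2\sigma)^{2+\varepsilon}\le C\kappa^{-1/2}\sigma^2 .$$
If $m\ge t_0+\sigma\ell$, then (10) yields $X\ge-C\sigma^2\Gamma$. Comparing with (12), we get $\Phi^3\ge1/(CC_1^2\kappa\ell^3)$. This contradicts (11) when $\gamma$ is small. Thus $m<t_0+\sigma\ell$, and $\rho m\le CC_1\gamma\le1/10$.

**Case 2.** The second term attains the maximum in (3). Then $N\le\ell\kappa^{1/6}$, and hence $N\Phi\le3\kappa^{-1/6}$.

Let $\Lambda=\sum_iw_i\varphi_i$, so that $\Gamma\le\Phi\Lambda$. Choose an index $*$ with $w_*\varphi_*\ge\Lambda/N$, and put
$$Q_k'=\sum_iw_i\varphi_i\cos^{2k}\varphi_i\,\sin2k\varphi_i .$$
Always $|Q_k'|\le\Lambda$. By (6), $Q_k'=(1-\eta)Q_k+O(\Gamma)$. So (10) gives $Q_k'\ge-C\Phi\Lambda$ for $t_0\le k\le m$.

Put $\sigma=C_2N\sqrt\kappa$ and $r=1-1/\sigma$, where $C_2$ is a large constant, and set
$$X=\sum_{k\ge0}r^k(1-\sin2k\varphi_*)\,Q_k' .$$
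Suppose that $m\ge\sigma\ell$. Splitting the sum at $t_0$ and at $m$ gives, for large $\kappa$,
$$X\ge-C\Lambda\big(t_0+\sigma\Phi+\sigma e^{-\ell}\big)\ge-\frac{\sigma\Lambda}{20N}.\tag{13}$$

For an upper bound, let $r_i=r\cos^2\varphi_i$. We use three facts.

- We have $\sum_kr_i^k\sin2k\varphi_i\le|1-r_ie^{2\mathrm i\varphi_i}|^{-1}\le C/\varphi_i$.
- We have $\sum_kr_i^k\sin2k\varphi_i\sin2k\varphi_*\ge0$. Indeed, this sum is one quarter of the difference between the values of the Poisson kernel at $2(\varphi_i-\varphi_*)$ and at $2(\varphi_i+\varphi_*)$, and that kernel is even and decreasing on $[0,\pi]$.
- For $i=*$ the same sum is at least $\frac12\big[(1-r_*)^{-1}-C/\varphi_*\big]\ge\sigma/5$. Here $C_2$ is large, and $\gamma$ is then so small that $1-r_*\le1/\sigma+2\rho\le2/\sigma$.

Since $\sum_iw_i\le\sqrt\kappa\,\Lambda$, for large $C_2$ we obtain
$$X\le C\sqrt\kappa\,\Lambda-\frac{\sigma\Lambda}{5N}\le-\frac{\sigma\Lambda}{10N}.$$
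This contradicts (13). Thus $m<\sigma\ell$, and $\rho m\le C_2\gamma\le1/10$. ∎

**Theorem 3.1** *For every pair $(\eta,b)$ as in item 2 of Assumption 3.1, there is $\gamma=\gamma(\eta,b)>0$ with the following property. If a run of Algorithm 1 satisfies Assumption 3.1, then, with $\rho$ given by (3),*
$$\|x_k-x^*\|=O(e^{-\rho k}),\qquad |F(x_k)-F(x^*)|=O(e^{-2\rho k}).$$
*The constants in these two $O(\cdot)$ terms may depend on the problem and on the run.*

*Proof* Suppose the first estimate fails, and take the sequence of Lemma 3.1. By Lemma 3.2 it has infinitely many base times $\tau_0>\tau_1>\cdots$. Lemmas 3.4 and 3.5 give
$$(3/2)^j\le\Gamma_{\tau_j}\le G_{\tau_j}\le e^{2\rho|\tau_j|}\le e^{2\rho|\tau_0|}e^{j/5}.$$
This is false for large $j$, because $\log(3/2)>1/5$. The estimate for the values follows from Lemma 2.2. ∎

**Corollary 3.1** *Let $g=0$ and let $f$ be a strongly convex quadratic. If $\alpha_k\to1$ and item 2 of Assumption 3.1 holds, then the conclusion of Theorem 3.1 holds from every starting point, whatever the multiplicities of the eigenvalues.*

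*Proof* The run converges to the minimizer $x^*$, and $x_k-x^*$ stays in the Krylov space generated by $x_0-x^*$. If this space is trivial, there is nothing to prove. Otherwise the Hessian restricted to it has simple eigenvalues. The restriction does not increase $\kappa$ or $N$ and does not decrease $\mu$. Apply Theorem 3.1 to the restricted problem. ∎

## 4 Sharpness of the exponent 2/3

We construct a run in which every epoch lasts about $\kappa^{2/3}$ steps and reproduces its starting point up to signs and a scale factor.

**Theorem 4.1** *For every large integer $m$ there are a strongly convex quadratic $f$ and a starting point $x_0$ with the following properties. The Hessian has simple eigenvalues, $L=1/2$, and for $g=0$ and $\lambda=1$ we have $\kappa\asymp m^{3/2}$. If $\eta=0$, and if $\delta$ and $\sum_k(1-\alpha_k)$ are small enough, then*
$$\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}\ge m^{-4/m}\ge\exp\big(-C\kappa^{-2/3}\log\kappa\big),$$
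*where $C$ is an absolute constant.*

*Proof* Write $p_k(\varphi)=\cos^k\varphi\cos k\varphi=\operatorname{Re}\big(\frac{1+e^{2\mathrm i\varphi}}2\big)^k$. For $\varphi\ge0$,
$$|p_k|\le1,\qquad |p_{k+1}-p_k|\le\varphi,\qquad |p_k'|\le k.\tag{14}$$

**Step 1.** *A long monotone epoch.* Let $\theta_i=(i+\frac12)\pi/m$ for $0\le i<m$, and set
$$U_k=\frac1m\sum_i\cos^{2m}\theta_i\;p_k(\theta_i)^2,\qquad 0\le k\le m .$$
Put $B_M(j)=4^{-M}\binom{2M}{M+j}$, so that $\cos^{2M}\theta=\sum_jB_M(j)e^{2\mathrm ij\theta}$. The mean of $e^{2\mathrm ij\theta_i}$ over $i$ equals $(-1)^{j/m}$ if $m$ divides $j$, and is zero otherwise. With $M=m+k$, we obtain
$$2U_k=\sum_{l\in\mathbb Z}(-1)^l\big[B_M(lm)+B_M(k+lm)\big]=B_M(0)+B_M(k)-B_M(m-k)+O(e^{-m/2}).$$
The error bound follows from Hoeffding's inequality $B_M(j)\le e^{-j^2/M}$.

Let $k<m$ and $j=m-k\ge1$. Then
$$\frac{B_{M+1}(k+1)}{B_M(k)}=\frac{(M+1)(M+\frac12)}{(M+k+2)(M+k+1)}<1,\qquad \frac{B_{M+1}(j-1)}{B_M(j)}=\frac{(M+1)(M+\frac12)}{(M-j+2)(M-j+1)}>1 .$$
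Also $B_M(0)-B_{M+1}(0)=B_M(0)/(2M+2)$ and $B_M(0)\ge1/(2\sqrt M)$. Hence, for an absolute constant $\nu>0$ and large $m$,
$$U_k-U_{k+1}\ge\nu m^{-3/2}\qquad(0\le k<m).\tag{15}$$

**Step 2.** *Removing the extreme frequencies.* By symmetry, $U_k$ is a sum over $\theta_i<\pi/2$ with weights $w_i=\frac2m\cos^{2m}\theta_i$, whose total is at most one. Put $\theta_-=\frac14\sqrt\nu\,m^{-3/4}$. Keep only the indices with
$$\theta_i\ge\theta_-\qquad\text{and}\qquad\cos^{2m}\theta_i\ge m^{-2}.$$
At most $m\theta_-$ indices violate the first condition. By (14), they contribute at most $4\theta_-^2=\frac\nu4m^{-3/2}$ to the difference in (15). The indices violating the second condition contribute at most $m^{-2}$.

**Step 3.** *Making the epoch repeat.* A retained angle is $O(\sqrt{\log m/m})$. Hence $\cos^{2m}\varphi\ge m^{-2}/2$ on $[\theta_i,\theta_i+\pi/(2m)]$. On this interval
$$|p_m(\varphi)|=\cos^m\varphi\,\sin\big(m(\varphi-\theta_i)\big).$$
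So the interval contains a point $\varphi_i$ with
$$|p_m(\varphi_i)|=m^{-4},\qquad \varphi_i-\theta_i=O(m^{-4}).$$
Let $W_k=\sum_iw_ip_k(\varphi_i)^2$, summed over the retained indices. By (14), replacing $\theta_i$ by $\varphi_i$ changes this sum by $O(m^{-3})$. Therefore
$$W_k-W_{k+1}\ge\tfrac\nu2m^{-3/2}\qquad(0\le k<m).\tag{16}$$

Next,
$$p_{m+1}(\varphi)=\cos^2\varphi\;p_m(\varphi)-\cos^{m+1}\varphi\,\sin\varphi\,\sin m\varphi .$$
At $\varphi_i$, the last term has modulus at least a constant times $m^{-7/4}$. Hence $|p_{m+1}(\varphi_i)|>m^{-4}$, and
$$W_{m+1}>W_m.\tag{17}$$

**Step 4.** *The run.* Let $a_i=\sin^2\varphi_i$, $f(x)=\frac12\sum_ia_i(x^i)^2$ and $x_0^i=\sqrt{w_i/a_i}$. Add one coordinate with eigenvalue $1/2$ and initial value zero. Then $x^*=0$, $L=1/2$, the eigenvalues are simple, and $\kappa\asymp\theta_-^{-2}\asymp m^{3/2}$.

First let $\alpha_k\equiv1$. Step $1$ gives $x_1=T(x_0)$ in either branch. By (2) and (16), steps $2,\dots,m$ are accepted when $\delta$ is small, and $2F(x_k)=W_k$. By (17), step $m+1$ is a restart. A new epoch thus starts from $x_m$, where $x_m^i=\pm m^{-4}x_0^i$. For $\eta=0$, the test is invariant under scaling and under sign changes of coordinates. The epoch therefore repeats forever, and $\|x_{jm}\|=m^{-4j}\|x_0\|$.

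For general $\alpha_k$, let $s_j$ be the sum of $1-\alpha_k$ over the $j$-th epoch. As long as the pattern of steps is unchanged, that epoch multiplies each nonzero coordinate by $\pm m^{-4}(1+O(s_j))$, with a constant depending on $m$. So $m^{4j}|x_{jm}^i|$ stays within a factor $1+O(\sum_k(1-\alpha_k))$ of $|x_0^i|$. The finitely many tests in an epoch hold or fail strictly. By induction, the pattern persists when $\sum_k(1-\alpha_k)$ is small, and $\|x_{jm}\|\ge\frac12m^{-4j}\|x_0\|$. ∎

For $\eta=0$, Corollary 3.1 and Theorem 4.1 show that the worst asymptotic rate on quadratics of arbitrary dimension, over small $\delta$ and sequences $\alpha_k\to1$, is $\kappa^{-2/3}$ up to logarithmic factors.

## A Proof of Lemma 2.2

For $y$ near $x^*$, a point of $T(y)$ has the form $\chi(\xi)$, and $\xi\to0$ as $y\to x^*$. It minimizes the proximal subproblem over $\mathcal M$, so
$$\Psi(\xi,y):=\nabla(g\circ\chi)(\xi)+D\chi(\xi)^{\top}\Big(\nabla f(y)+\frac{\chi(\xi)-y}\lambda\Big)=0 .$$
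Condition 1 of Definition 2.1 gives $T(x^*)=\{x^*\}$. Hence $\nabla(F\circ\chi)(0)=\Psi(0,x^*)=0$, and Taylor's formula gives the expansion of $F\circ\chi$.

The map $\Psi$ is $C^1$, with
$$D_\xi\Psi(0,x^*)=P+H,\qquad D_y\Psi(0,x^*)E=-P.$$
Thus $(P+H)\xi=Pu+o(\|\xi\|+s)$. It follows that $\xi=O(s)$, and then $\xi=(P+H)^{-1}Pu+o(s)=(I-A)u+o(s)$. ∎

## B Proof of Lemma 3.1

Choose $k_*$ such that $x_k=\chi(\hat\xi_k)$ for all $k\ge k_*-1$. Let $\hat G_k$ be the quantity $G_k$ formed from $\{\hat\xi_k\}$. It is comparable to $\|x_k-x^*\|^2+\|x_{k-1}-x^*\|^2$, so $e^{2\rho k}\hat G_k$ is unbounded. Choose record times $k_j\to\infty$ such that
$$e^{2\rho k_j}\hat G_{k_j}\ge1,\qquad e^{2\rho k}\hat G_k\le e^{2\rho k_j}\hat G_{k_j}\quad(k_*\le k\le k_j).$$

Put $s_j=\hat G_{k_j}^{1/2}$, which tends to zero. For $k_*-k_j\le k\le0$, the vectors $\hat\xi_{k_j+k}/s_j$ are $O(e^{\rho|k|})$, uniformly in $j$. Pass to a diagonal subsequence along which, for each $k\le0$, these vectors converge to some $\xi_k$ and the type of step $k_j+k$ is eventually constant. Label step $k$ with that type. Then $G_0=1$ and $G_k\le e^{2\rho|k|}$.

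Since $\alpha_k\to1$, Lemma 2.2 shows that the coordinates of $z_{k_j+k}$, divided by $s_j$, converge to $\tilde\xi_k$. It also gives the two recursions for $\xi_k$.

It remains to pass to the limit in the reference value. We have
$$\frac{2\,(c_{k_j+k}-F(x^*))}{s_j^2}=\frac1{q_{k_j+k}}\sum_{l=0}^{k_j+k}\eta^l\,\frac{2\,(F(x_{k_j+k-l})-F(x^*))}{s_j^2}.$$
Fix $k$. The terms with $k_j+k-l\ge k_*$ are $O((\eta e^{2\rho})^l)$ and converge to $\eta^lV_{k-l}$. The remaining $k_*$ terms are $O((\eta e^{2\rho})^{k_j})$. Since $\eta e^{2\rho}<1$, dominated convergence gives the limit $\bar V_k$.

Subtracting $F(x^*)$ from both sides of (1), or of its negation, and dividing by $s_j^2/2$ now gives the stated sign of $S_k$. Lemma 2.1 gives $V_k\le\bar V_k$ in the same way. ∎
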